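# Optimally Representative Sampling and Partitioning for Differential Privacy

Claude

*Autonomous unpublished manuscript*

Abstract—**Bernoulli sampling amplifies differential privacy, but a sample of $m$ records misrepresents the data by about $\sqrt m$. Methods that inspect the data can be far more accurate, and they can also destroy amplification. We show that there is no need to choose. For any family of linear queries on a finite universe, and any family of bounded VC dimension on an arbitrary universe, we construct an unbiased sampling method whose error is the hereditary discrepancy of the queries, up to logarithmic factors. This is the limit even for non-private methods. Every $\epsilon$-differentially private analysis of the sample is amplified as if it ran on a Bernoulli sample with budget $(1+\eta)\epsilon+\eta^2$, for any chosen $\eta\in(0,1]$. The associated partition supports parallel composition at cost $\epsilon+\eta^2$. These guarantees are for pure differential privacy with a secret dataset size. We also prove that the additive term is necessary, so that no transformation of constant stability in the sense of PINQ can be this accurate.**

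## 1. Introduction

A sample stands in for a dataset, and it is useful to the extent that queries have proportional answers on the two. In a system for differential privacy, a sampling operator is judged on three counts.

- **Representativeness.** A random sample of $m$ records answers counting queries with error of order $\sqrt m$. A well-chosen one has error $O(1)$ on all intervals of the line, and $O(m^{1/4})$ on all halfplanes.
- **Amplification.** An analysis that sees a fraction $p$ of the records should be charged about a fraction $p$ of its budget.
- **Parallel composition.** Two analyses, one on the sample and one on the rest, should share one budget.

Ebadi, Antignac and Sands [13] introduced *probabilistic stability* to account for such operators in PINQ [21]. They asked which kinds of sampling amplify privacy, and whether data of unknown size can be split in known proportions without losing parallel composition. Of the methods they examined, only Bernoulli sampling did well on the last two counts. Controlling even one statistic, the sample size, made their privacy bounds worse. Later work on survey designs found similar obstacles [7].

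This paper shows that all three goals can be met together. Our method controls a whole family of statistics, possibly infinite, almost as well as any choice of subset can. Yet any single record affects it almost as that record would affect Bernoulli sampling. The result covers domains such as $\mathbb R^d$, where the queries themselves cannot all be released privately with non-trivial accuracy [8]. It therefore cannot be obtained by first releasing the answers and then fitting a sample to them.

After the definitions (Section 2), we show that the stable transformations of PINQ cannot produce optimally representative samples (Section 3). We then give the construction and show that its error is nearly optimal (Section 4). The longer proofs are in the appendices.

## 2. Preliminaries

Throughout, $C,C_1,C_2$ are absolute constants, and $C$ may change between occurrences.

**Differential Privacy.** A dataset is a finite set of records. Each record has a value in a universe $X$, and any number of records may share a value. Two datasets are *neighbours* if one is the other with one record added. Two tuples of datasets are neighbours if they are neighbours in one component and equal in the others.

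**Definition 1** (Differential privacy). *A mechanism $M$ is $\epsilon$-differentially private if $\Pr[M(D)\in O]\le e^\epsilon\Pr[M(D')\in O]$ for all neighbours $D,D'$ and all events $O$.*

**Definition 2** (Probabilistic stability [13]). *A randomised transformation $RS$ is $\sigma$-probabilistically stable if $M\circ RS$ is $\sigma(\epsilon)$-differentially private whenever $M$ is $\epsilon$-differentially private.*

**Sampling.** A sampling method $RS$ maps each dataset $D$ to a random subset $S$. Its partition $\widehat{RS}$ returns $(S,D\setminus S)$. Bernoulli sampling at rate $p$ has stability $\ln(1+p(e^\epsilon-1))$, and its partition has stability $\epsilon$ [13], [18].

**Queries.** Let $Q$ be a family of functions $X\to[-1,1]$, scaled so that $\sup_{q,x}|q(x)|=1$. On the space $V$ of finitely supported functions $z:X\to\mathbb R$, put
$$\|z\|=\sup_{q\in Q}\Big|\sum_x z(x)q(x)\Big|\le\|z\|_1 .$$
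Since $Q$ may be infinite, this covers, after scaling, the error of a sum of bounded feature vectors in any norm. We write $e_x$ for the unit mass at a value $x$, or at the value of a record $x$, and $e_S=\sum_{y\in S}e_y$. The error of $S$ as a sample of $D$ at rate $p$ is
$$\mathrm{err}_p(S,D)=\|e_S-p\,e_D\|.$$

**Definition 3** (Hereditary discrepancy). *For an integer $m\ge1$,*
$$\alpha(m)=\sup_{k\le m,\ x_1,\dots,x_k\in X}\ \min_{s\in\{\pm1\}^k}\Big\|\sum_i s_ie_{x_i}\Big\|.$$
*For real $m\ge0$, $\alpha(m)$ means $\alpha(\max(1,\lceil m\rceil))$.*

The function $\alpha$ is non-decreasing, $\alpha(1)=1$, and $\alpha(jm)\le j\alpha(m)$ for positive integers $j$.

**Definition 4** (Local entropy). *Fix a size $N$. The family $Q$ has local entropy at most $H$ if every $U\subseteq X$ with $|U|\le N$ has a subfamily $Q_U\subseteq Q$, with seminorm $\|\cdot\|_U$, such that*

- *$\|z\|_U=\|z\|$ for all $z$ supported on $U$, and*
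- *the map $x\mapsto(q(x))_{q\in Q_U}$ takes at most $e^H$ values on $X$.*

If $X$ is finite, $H=\ln|X|$ always works. For counting queries of VC dimension $d$ and dual VC dimension $d^*$ (recall that $d^*<2^{d+1}$), keep one query for each trace on $U$. Two applications of the Sauer–Shelah lemma give $H=O(dd^*\ln N)$, whatever the size of $X$.

## 3. Representative Sampling in PINQ

PINQ is built from $c$-stable transformations, which map neighbours to datasets that differ in at most $c$ records. These have $\sigma(\epsilon)=c\epsilon$. So does any randomised transformation whose outputs on neighbours can be coupled to differ in at most $c$ records. Such a guarantee limits accuracy severely.

**Theorem 3.1.** *For every sufficiently large $d$ there is a universe $X\subseteq\{\pm1\}^d$ of size $d^{20}$ with the following property, where $Q$ consists of the $d$ coordinates. Let $\sqrt d\le E\le d$, and suppose that*
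$$\Pr[\mathrm{err}_{1/2}(RS(D),D)>E]\le d^{-2}\quad\text{whenever }|D|\le2d^{10}.$$
*If $RS$ is $\sigma$-probabilistically stable, then*
$$\sigma(\epsilon)\ge\frac{\epsilon d}{5000\,E\ln d}\qquad\text{for all }0<\epsilon\le 1/E .$$

The attack behind this theorem is given in Appendix A.

For $d$ queries, $\alpha(m)=O(\sqrt d)$ for every $m$ [28]. A transformation of constant stability has error $\Omega(d/\ln d)$, which is almost the square of this. To reach the discrepancy at a small privacy cost, we must use the freedom in Definition 2 to choose a $\sigma$ that is not linear.

## 4. Representative Sampling and Partitioning

We answer three questions.

1. How representative can a sample be while amplifying privacy like Bernoulli sampling?
2. Can a dataset be partitioned into representative parts while keeping parallel composition?
3. Could a method that ignores privacy do significantly better?

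**Theorem 4.1** (Main theorem). *Let $0<p\le\frac12$, $0<\eta\le1$ and $N\ge16$. Let $Q$ have local entropy at most $H$, and put $\Lambda=\lceil H+\ln(N/\eta)\rceil$. There is a sampling method $RS$ with the following properties.*

1. *$RS$ has probabilistic stability $\sigma(\epsilon)=\ln\big(1+p(e^{(1+\eta)\epsilon+\eta^2}-1)\big)$.*
2. *$\widehat{RS}$ has probabilistic stability $\hat\sigma(\epsilon)=\epsilon+\eta^2$.*
3. *Every record is included with probability exactly $p$. For every real function $g$ on records, the variance of $\sum_{y\in RS(D)}g(y)$ is at most four times its value under Bernoulli sampling.*
4. *If $|D|\le N$, then with probability at least $1-1/N$,*
$$\mathrm{err}_p(RS(D),D)\le C\Lambda^9\,\frac{\alpha(p|D|)}{\eta^2}.$$
*If $X$ is finite and $H=\ln|X|$, the denominator $\eta^2$ can be replaced by $\eta$.*

Items 1–3 hold for datasets of every size. The bound $N$ may be very crude, since the error depends on it only through $\Lambda$ and adapts to the secret size $|D|$. The table gives examples for fixed $\eta$ and $m=p|D|$. It omits polylogarithmic factors, and the geometric dimension is fixed.

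| Queries | Bernoulli error | Theorem 4.1 | Bound on $\alpha$ |
|---|---|---|---|
| Intervals in $\mathbb R$ | $\sqrt m$ | $1$ | alternating signs |
| Axis-parallel boxes in $\mathbb R^d$ | $\sqrt m$ | $1$ | [25] |
| Halfspaces in $\mathbb R^d$ | $\sqrt m$ | $m^{1/2-1/(2d)}$ | [19] |
| Any $d\le m$ queries, finite $X$ | $\sqrt m$ | $\sqrt d$ | [28] |

### 4.1. From Independent to Locally Independent Sampling

Amplification does not need the whole sample to resemble a Bernoulli sample. It is enough that one additional record behaves almost independently.

**Definition 5** (Locally Bernoulli sampling). *For $x\notin D$ and $S\subseteq D$, let $P(S)=\Pr[RS(D)=S]$. Let $P_{\rm out}(S)$ and $P_{\rm in}(S)$ be the probabilities that $RS(D\cup\{x\})$ equals $S$ and $S\cup\{x\}$. We call $RS$ $(p,\eta)$-locally Bernoulli if, for all such $D,x,S$,*
$$|P_{\rm out}(S)+P_{\rm in}(S)-P(S)|\le\tfrac14p\eta^2P(S),\qquad P_{\rm in}(S)\le(1+\tfrac\eta8)\,p\,P(S).$$

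**Proposition 4.2.** *A $(p,\eta)$-locally Bernoulli method satisfies items 1 and 2 of Theorem 4.1.*

*Proof.* Fix an event $O$ and put $f(S)=\Pr[M(S)\in O]$, $p'=(1+\eta/8)p$ and $w=1-p\eta^2/4\ge p'$. The probability of $O$ on input $D\cup\{x\}$ is
$$\sum_S(P_{\rm out}(S)+P_{\rm in}(S))f(S)+\sum_SP_{\rm in}(S)\big(f(S\cup\{x\})-f(S)\big).$$
This is at most $1+p\eta^2/4+p'(e^\epsilon-1)$ times, and at least $w-p'+p'e^{-\epsilon}$ times, the probability on input $D$. By the Cauchy–Schwarz inequality,
$$\frac1{w-p'+p'e^{-\epsilon}}\le\frac{w-p'+p'e^{\epsilon}}{w^2}=\frac1w+\frac{p'}{w^2}(e^\epsilon-1).$$
We have $1/w\le1+p\eta^2$ and $p'/w^2\le(1+\eta)p$. So the ratio in either direction is at most
$$1+p\big(\eta^2+(1+\eta)(e^\epsilon-1)\big)\le1+p(e^{(1+\eta)\epsilon+\eta^2}-1).$$
For the partition, adding $x$ to either part changes the probability of $O$ by a factor in $[e^{-\epsilon},e^\epsilon]$. The first condition of Definition 5 then bounds the ratio by $e^\epsilon/w\le e^{\epsilon+\eta^2}$. □

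### 4.2. The Sampling Method

The method favours outcomes of low *energy*. The basic energy is the mass that must be added or removed to bring an imbalance $z$ down to norm $\rho$, where any remaining excess is charged at rate $R$:
$$\Phi_{\rho,R}(z)=\inf_{r\in V}\Big\{\|r\|_1+R\,\big(\|z-r\|-\rho\big)_+\Big\}.$$
The correction $r$ ranges over the whole universe, so this function does not depend on the dataset. It is non-negative, convex and even. It is $1$-Lipschitz for $\|\cdot\|_1$ and $R$-Lipschitz for $\|\cdot\|$, and it vanishes when $\|z\|\le\rho$.

We use all scales at once. Let $\rho$ range over the powers of $1+1/\Lambda$ in $[1,N]$, and $R$ over the powers of $2$ in $[1,N]$. There are $\Gamma=O(\Lambda^3)$ such pairs. Put $T=100\Lambda$ and
$$\Psi=\sum_{\rho,R}\Psi_{\rho,R},$$
where the terms are chosen in one of two ways.

- **General universe.** Take $a=\eta^2/(64\Gamma T)$ and $\Psi_{\rho,R}=a\Phi_{\rho,R}$.
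- **Finite universe.** Take $a=\eta/(64\Gamma T)$ and the smoothed $\Psi_{\rho,R}$ of Lemma 4.3.

**Definition 6** (Flatness). *A function $G:V\to\mathbb R$ is $(A,B)$-flat if for all $z\in V$ and $x\in X$ there is $g\in[-A,A]$ such that*
$$0\le G(z+te_x)-G(z)-tg\le B|t|\qquad\text{for all }|t|\le1.$$

**Lemma 4.3** (Smoothing). *In the finite case there is a convex, even, $(a,8a^2)$-flat function $\Psi_{\rho,R}\ge a\Phi_{\rho,R}$ such that*
$$\Psi_{\rho,R}\le a\Phi_{\rho,R}+C_1\Lambda^2R\,\alpha(m)$$
*for every integer $m\ge1$ with $8R\,\alpha(m)\le am$.*

The proof is in Appendix B.3. The unsmoothed $a\Phi_{\rho,R}$ is $(a,2a)$-flat, because it is convex and $a$-Lipschitz. Flatness parameters add, so in both cases $\Psi$ is convex, even and $(A,B)$-flat with
$$A=\frac{\eta}{64T},\qquad B=\frac{\eta^2}{32T}.\tag{1}$$

Let $\nu$ be the density of a standard normal variable conditioned on $[-1,1]$. Its variance exceeds $0.29$. Given step sizes $h\in[0,1]^D$, define a probability density on $[-1,1]^D$ by
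$$\mu_h(u)\propto e^{-\Psi(Z(u))}\prod_{y\in D}\nu(u_y),\qquad Z(u)=\sum_{y\in D}h_yu_ye_y .$$
It is even and log-concave. Algorithm 1 uses it to move inclusion probabilities towards $0$ and $1$.

**Algorithm 1** Representative Sampling

```
function RS(D)
    π[y] ← p for all y in D
    for t ← 1, T do
        h[y] ← min(π[y], 1 − π[y]) for all y in D
        draw u from μ_h
        π[y] ← π[y] + h[y]·u[y] for all y in D
    return a set containing each y independently with probability π[y]
```

**Theorem 4.4** (Probabilistic behaviour). *Algorithm 1 is $(p,\eta)$-locally Bernoulli and satisfies item 3 of Theorem 4.1. Moreover:*

- *at the start of each round, $\Pr[\sum_yh_y>2p|D|+4\Lambda]\le e^{-4\Lambda}$;*
- *the output $S$ and the final $\pi$ satisfy $\mathbb E|1_S(y)-\pi_y|\le2e^{-3\Lambda}$ for every $y$.*

The proof is in Appendix B.1.

### 4.3. Accuracy

Privacy forces every energy term to be weak, and we use each one only to halve the mass that needs correcting. Logarithmically many terms, acting together, then leave almost nothing to correct.

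**Theorem 4.5** (Error of one round). *Let $|D|\le N$ and $\sum_yh_y\le m$ for an integer $1\le m\le N$. If $u$ is drawn from $\mu_h$, then with probability at least $1-e^{-4\Lambda}$,*
$$\|Z(u)\|\le C\Lambda^3\alpha(m)/a.$$

This is the central step, and it is proved in Appendix B.2.

*Proof of Theorem 4.1.* Items 1–3 follow from Proposition 4.2 and Theorem 4.4. For item 4, let $Z^t$ be the vector $Z(u)$ of round $t$. Then
$$e_S-p\,e_D=\sum_{t=1}^TZ^t+\sum_{y\in D}(1_S(y)-\pi_y)e_y .$$
Take $m=\min(N,\lceil2p|D|\rceil+4\Lambda)$, so that $\alpha(m)\le(2+4\Lambda)\alpha(p|D|)$. By Theorems 4.4 and 4.5, every $\|Z^t\|$ is at most $C\Lambda^3\alpha(m)/a$, except with probability $2Te^{-4\Lambda}$. By Markov's inequality, the last sum has norm at most $1$, except with probability $2Ne^{-3\Lambda}$.

Since $\Lambda\ge3$ and $N\le e^\Lambda$, these probabilities total at most $e^{-\Lambda}\le1/N$. The error is otherwise $O(\Lambda^5\alpha(p|D|)/a)$. Finally, $1/a$ is $O(\Lambda^4/\eta^2)$ in the general case and $O(\Lambda^4/\eta)$ in the finite case. □

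**Partitioning Property.** The result extends to any number of parts.

**Corollary 4.6.** *Let $p_1,\dots,p_k>0$ sum to $1$, with $k\ge2$, and compute $H$ and $\Lambda$ for the size $kN$. There is a partitioning method $D\mapsto(D_1,\dots,D_k)$ with probabilistic stability $\epsilon+\eta^2$ such that, if $|D|\le N$, then with probability at least $1-1/N$,*
$$\mathrm{err}_{p_i}(D_i,D)\le C\Lambda^9(\ln k)^2\,\alpha(|D|)/\eta^2\quad\text{for all }i.$$

*Proof.* Place the parts at the leaves of a binary tree of depth $l=\lceil\log_2k\rceil$. At each internal node, apply Theorem 4.1 with parameters $kN$ and $\eta/\sqrt l$, at the relative rate of the lighter child. Neighbouring tuples differ in one component, so each level has stability $\epsilon+\eta^2/l$. Composing the levels gives $\epsilon+\eta^2$. There are fewer than $k$ splits, and the error of a leaf is at most the sum of the errors of the splits above it. □

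### 4.4. Optimality

We use the following theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [10]. Let $v_1,\dots,v_m$ be vectors in a normed space. Suppose that $\{t\in\mathbb R^I:\|\sum_{i\in I}t_iv_i\|\le E\}$ has volume at least $1$ for every non-empty $I\subseteq\{1,\dots,m\}$. Then some signs give $\|\sum_is_iv_i\|\le CE\ln(2m)$. The statement extends to seminorms by taking a quotient.

**Proposition 4.7.** *Let $1/p\ge2$ and $m\ge1$ be integers, and let $E>0$. Suppose every dataset of at most $m/p$ records has a subset with $\mathrm{err}_p\le E$. Then $\alpha(m)\le CE\ln(2m)$.*

*Proof.* Fix $x_1,\dots,x_k$ with $k\le m$, and give $\mathbb R^k$ the seminorm $\|\sum_it_ie_{x_i}\|$. Let $\beta<\infty$ be the supremum of the distance from a point to $\mathbb Z^k$.

For $n\in\{0,\dots,1/p-1\}^k$, the dataset with $n_i$ records for each $x_i$ shows that $pn$ is within $E$ of $\mathbb Z^k$. By periodicity this holds for all $n\in\mathbb Z^k$. Every point has distance at most $p\beta$ from $p\mathbb Z^k$. Hence $\beta\le p\beta+E$, and so $\beta\le2E$.

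The integer translates of the ball of radius $3E$ therefore cover $\mathbb R^k$, so this ball has volume at least $1$. The cited theorem now applies. □

At these rates, no method beats the worst-case error of Theorem 4.1 by more than polylogarithmic factors when $\eta$ is fixed.

The factor $1/\eta$ for finite universes is also necessary. On the universe of Theorem 3.1, with $d^{-1/2}\le\eta\le1$, our error is $\sqrt d\,(\ln d)^{O(1)}/\eta$. Any method satisfying item 1 has $\sigma(\epsilon)\le2\epsilon+\eta^2$. Taking $\epsilon=1/E$ in Theorem 3.1 then gives
$$E=\Omega\Big(\min\Big\{\frac d{\ln d},\ \frac{\sqrt d}{\eta\sqrt{\ln d}}\Big\}\Big)=\Omega\Big(\frac{\sqrt d}{\eta\ln d}\Big).$$

## 5. Related work

Amplification is well understood for sampling that ignores the values of the records [4], [18]. Bun et al. [7] study stratified and cluster sampling. They show that data-dependent designs can lose amplification or degrade privacy, and they recover amplification for disjoint strata by randomised rounding. Fay et al. [14] treat importance sampling with independent inclusions. Feldman et al. [15] mask batch sizes with dummy records. Miranda-Pascual et al. [23] report that the error introduced by sampling can outweigh the benefit of amplification. We know of no published method that combines amplification with discrepancy-level error for general query families.

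The link between discrepancy and representative samples is classical [20]. Discrepancy also governs the noise needed to release query answers [24], [26], which is a different task from selecting records. The closest result we know is that of Dupré la Tour [12], who privately computes partitions with Spencer-type discrepancy. There the items are public and one matrix entry is protected. We protect the presence of a whole record, obtain amplification, and compete with the discrepancy of the given family in any norm.

Several ingredients have earlier sources. The density $\mu_h$ is an exponential mechanism [22], with a distance-based score in the spirit of inverse sensitivity [3]. Martingales of inclusion probabilities underlie the cube method [11] and the Gram–Schmidt walk design [16], which also has a variance guarantee like item 3. The first condition of Definition 5 is a form of joint differential privacy [17]. Lemma B.1 uses the halving argument of [20]. The passage from a translated ball to a centred one is Anderson's inequality [2], a continuous analogue of the pigeonhole step in partial colouring [5]. Lemma 4.3 adapts chained exponential weights [9].

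## 6. Conclusion

Amplification and parallel composition do not require the sampling error of Bernoulli sampling. Up to logarithmic factors, they are compatible with the most representative samples that exist. The price is a small additive term in the probabilistic stability. This term cannot be removed, so probabilistic stability admits useful operators that PINQ's linear accounting excludes.

We have not optimised the power of $\Lambda$, and the constants are not practical. For explicit finite $X$ and $Q$, each unsmoothed energy is a linear program and each round samples a log-concave density. Our analysis assumes exact sampling, and we make no running-time claim. Further work includes an efficient implementation and the question of whether the local entropy can be removed from the bound.

## Appendix A.

### A.1. An Attack on Stable Representative Sampling

*Proof of Theorem 3.1.* When a record is added, the other records must absorb its contribution. The attack measures their imbalance in the direction of the new record. Asymptotic notation refers to $d\to\infty$, and $|\cdot|$ is the Euclidean norm.

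**The universe.** Put $b=10\sqrt{d\ln d}$, $L=bE$ and $\mathcal Z=\{z\in\mathbb Z^d:\|z\|_\infty\le2E\}$. For $z\in\mathcal Z$ and $v\in\{\pm1\}^d$, let
$$G(z,v)=\langle z,v\rangle^2-9d^4\cdot1\big[|\langle z,v\rangle|>L-d\big].$$
We have $L-d\ge0.9L$ and $|z|^2\le4dE^2$. For uniform $v$, Hoeffding's inequality bounds the probability of the indicator by $2d^{-10}$, so $\mathbb E\,G(z,v)\ge|z|^2-1$.

Both $G(z,v)$ and $\langle z,v\rangle^2$ are $O(d^4)$, and $\ln|\mathcal Z|=O(d\ln d)$. Take $n\ge d^{10}$ independent draws from any one distribution on the cube. For either function, Hoeffding's inequality and a union bound give
$$\mathbb E\max_{z\in\mathcal Z}\big|\text{empirical mean}-\text{mean}\big|=O\big(d^4\sqrt{d\ln d/n}\big)=o(1).\tag{2}$$

Draw $d^{20}$ uniform points. A given pair has inner product above $b$ in absolute value with probability at most $2d^{-50}$. Together with (2), this yields a set $X$ of $d^{20}$ points with two properties. Distinct points satisfy $|\langle v,v'\rangle|\le b$. For $v$ uniform in $X$ and all $z\in\mathcal Z$,
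$$\mathbb E\,G(z,v)\ge|z|^2-2,\qquad\mathbb E\langle z,v\rangle^2\le|z|^2+1.\tag{3}$$

**The neighbours.** Give $2d^{10}$ records independent uniform values $v_y\in X$. For $d^{10}<n\le2d^{10}$, let $D$ be a uniformly random set of $n$ of them, let $x$ be uniform in $D$, and put $D'=D\setminus\{x\}$. Then $D'$ follows the same construction at size $n-1$, and $v_x$ is independent of $D'$.

Let $s_y$ be $+1$ on $RS(D)$ and $-1$ elsewhere, and put $Z=\sum_{y\in D}s_yv_y$. Define $Z'$ in the same way from $RS(D')$. Each lies in $\mathcal Z$ with probability at least $1-d^{-2}$. Put
$$Y=\langle Z-s_xv_x,v_x\rangle,\qquad Y'=\langle Z',v_x\rangle,\qquad\phi(t)=\min(t^2,L^2),$$
and let $\gamma_n=\mathbb E\big[|Z|^2\,1[Z\in\mathcal Z]\big]\in[0,4d^3]$. By independence and (3),
$$\mathbb E\,\phi(Y')\le\gamma_{n-1}+1+L^2d^{-2}=\gamma_{n-1}+o(d^2).$$
If $Z\in\mathcal Z$, then $|Y|\le3d^2$, and therefore
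$$\phi(Y)\ge G(Z,v_x)-2d\,s_x\langle Z,v_x\rangle+d^2 .$$
The average of $s_x\langle Z,v_x\rangle$ over $x\in D$ is exactly $|Z|^2/n$. Averaging over $x$ and using (2) and (3) gives
$$\mathbb E\,\phi(Y)\ge\gamma_n+d^2-O(1).$$

Since $0\le\gamma_n\le4d^3$, some $n$ in our range has $\gamma_n-\gamma_{n-1}\ge-1$. The value $v_x$ occurs in $D'$ with probability at most $2d^{-10}$, and that event contributes $o(1)$ to the expectations. So we can fix $D'$ and $x$ such that $v_x$ does not occur in $D'$ and
$$\mathbb E\,\phi(Y)-\mathbb E\,\phi(Y')\ge d^2/2,$$
where the expectations are now over $RS$ alone.

**The mechanism.** Define
$$F(S)=L^{-2}\,\phi\Big(\sum_{y\in D'}(2\cdot1_S(y)-1)\langle v_y,v_x\rangle\Big)\in[0,1].$$
Between neighbours, $F$ changes by at most $4b/L=4/E$. Let $\theta=\epsilon E/6\le1/6$, and let $M(S)$ be a bit equal to $1$ with probability $(1+\theta F(S))/2$. Both output probabilities are at least $5/12$ and change by at most $\epsilon/3$, so $M$ is $\epsilon$-differentially private. Comparing $M\circ RS$ on $D$ and $D'$ gives
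$$e^{\sigma(\epsilon)}\ge1+\frac{\theta d^2}{4L^2}=1+\frac{\epsilon d}{2400E\ln d}.$$
The last fraction is at most $1$, and $\ln(1+t)\ge t/2$ on $[0,1]$. □

## Appendix B.

### B.1. Probabilistic Behaviour of Algorithm 1

*Proof of Theorem 4.4.* With $A,B$ as in (1), put
$$\kappa=B+A^2\le\frac{\eta^2}{31T},\qquad\lambda=A+\kappa\le\frac{\eta}{20T}.$$

**One round.** Fix step sizes $h$ on $D$, and a new record $x$ with step size $h_x$. The density of $(u,u_x)$ on $D\cup\{x\}$ is $\mu_h(u)\nu(u_x)\,\omega(u,u_x)$. Here $\omega$ is
$$\exp\big(\Psi(Z(u))-\Psi(Z(u)+h_xu_xe_x)\big)$$
divided by its mean under $\mu_h\times\nu$.

By flatness, the displayed quantity lies between $e^{-gh_xu_x-Bh_x}$ and $e^{-gh_xu_x}$, where $|g|\le A$ and $g$ does not depend on $u_x$. Since $\nu$ is symmetric, its average over $u_x$ lies in $[e^{-Bh_x},e^{A^2h_x}]$. So does its overall mean. Hence, for every $u$,
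$$e^{-\lambda}\le\omega\le e^\lambda,\qquad\big|\mathbb E_{u_x\sim\nu}\,\omega-1\big|\le2\kappa h_x .\tag{4}$$

**All rounds.** Call the sequence of $T$ draws $u_y$ the *trajectory* of $y$. It determines every value of $\pi_y$ and $h_y$. Fix the trajectories of all records of $D$. Write $\mathbb E_0$ for expectation when the draws of $x$ are independent with density $\nu$. Under $\mathbb E_0$, $\pi_x$ is a martingale of mean $p$, and $h_x\le\pi_x$.

Let $\Omega_t$ be the product of the factors $\omega$ in the first $t$ rounds. The joint density of the trajectories on $D\cup\{x\}$ is the density on $D$, times the product density for $x$, times $\Omega_T$. Telescoping $\Omega_T-1=\sum_t(\Omega_t-\Omega_{t-1})$ and using (4), we get
$$|\mathbb E_0\Omega_T-1|\le e^{\lambda T}\cdot2\kappa Tp\le p\eta^2/4 .$$
For the final $\pi_x$ we also have
$$\mathbb E_0[\Omega_T\pi_x]\le e^{\lambda T}p\le(1+\eta/8)p .$$
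Multiply both bounds by the probability that the last line of the algorithm selects $S$ from $D$, and integrate over the trajectories of $D$. This gives the two conditions of Definition 5.

**Total step size.** Apply the above with any $y\in D$ as the new record. Given all other trajectories, that of $y$ has density at most $e^{2\lambda T}\le1.11$ relative to independent draws. So at any fixed round, the conditional mean of $e^{\pi_y}$ is at most $1+1.11(e-1)p\le e^{2p}$. Removing one factor at a time gives $\mathbb E\exp(\sum_y\pi_y)\le e^{2p|D|}$. Markov's inequality and $h_y\le\pi_y$ give the stated tail bound.

**Convergence.** Given the past, $u$ is symmetric, so $\pi$ is a martingale and $\Pr[y\in S]=p$. By (4), also given the past,
$$\mathbb E\,u_y^2\ge0.29\,e^{-\lambda}\ge1/4.\tag{5}$$
The next step size is at most $h_y(1+u_y)$ if $\pi_y\le\frac12$, and at most $h_y(1-u_y)$ otherwise. We have $\frac12(\sqrt{1+u}+\sqrt{1-u})\le1-u^2/8$ on $[-1,1]$. Each round therefore multiplies $\mathbb E\sqrt{h_y}$ by at most $31/32$. For the final $\pi$,
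$$\mathbb E|1_S(y)-\pi_y|\le2\,\mathbb E\min(\pi_y,1-\pi_y)\le2(31/32)^T\le2e^{-3\Lambda}.$$

**Variance.** A probability density equal to a standard Gaussian times a log-concave function has covariance at most the identity [6]. This applies to $\mu_h$. Given the past, (5) then yields
$$\mathbb E\Big(\sum_yg(y)h_yu_y\Big)^2\le\sum_yg(y)^2h_y^2\le4\sum_yg(y)^2\,\mathbb E(h_yu_y)^2 .$$
The final rounding is independent across records. Summing the variances of the martingale increments, we obtain
$$\mathrm{Var}\sum_{y\in S}g(y)\le4\sum_yg(y)^2\,\mathrm{Var}\,1_S(y)=4p(1-p)\sum_yg(y)^2.\qquad\square$$

### B.2. The Error of One Round

Let $U$ be the set of values in $D$, and take $\|\cdot\|_U$ from Definition 4.

**Lemma B.1** (Covering). *For $k>0$ and an integer $\ell\ge1$, the set $\{r\in V:\|r\|_1\le k\}$ is covered by at most $e^{\Lambda\ell}$ balls of $\|\cdot\|_U$ with radius $3\Lambda k\,\alpha(\ell)/\ell$.*

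*Proof.* The family $Q_U$ divides $X$ into at most $e^H$ classes of indistinguishable values. Move the mass of $r$ in each class to a fixed representative. This costs nothing in $\|\cdot\|_U$ and does not increase $\|r\|_1$.

Round each coordinate towards zero to a multiple of $k/(2^{2\Lambda}\ell)$. This costs at most $k/\ell$. The result is $k/(2^i\ell)$ times a sum of at most $2^i\ell$ terms $\pm e_x$, with $i=2\Lambda$.

Given such a representation with $i\ge1$, split its terms into two groups whose sums differ in norm by at most $\alpha(2^i\ell)\le2^i\alpha(\ell)$. Keep the group with fewer terms and double its weight. This gives a representation for $i-1$ at cost at most $k\,\alpha(\ell)/\ell$.

At $i=0$ the total cost is at most $(2\Lambda+1)k\,\alpha(\ell)/\ell$. There are at most $(2e^H+1)^\ell\le e^{\Lambda\ell}$ possible results. □

*Proof of Theorem 4.5.* Let $K(k,\rho)$ be the set of $z\in V$ such that $\|z-r\|\le\rho$ for some $r$ with $\|r\|_1\le k$. By the definition of $\Phi_{\rho,R}$,
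$$\Phi_{\rho,R}(z)<k\ \Longrightarrow\ z\in K(k,\rho+k/R).\tag{6}$$

**Choosing the scales.** Put $\Delta=C_2\Lambda^2\alpha(m)/a$, where $C_2=\max(48,16C_1)$. Let $k_j=m/2^j$, and let $J$ be the first index $j\ge0$ with $k_j\le\Delta$. Then $J\le2\Lambda$. Starting from $\rho_0=0$, define for $j<J$:

- $\rho'_j$, the least power of $1+1/\Lambda$ that is at least $\rho_j+\Delta$;
- $\rho_{j+1}=\rho'_j+\Delta$;
- $R_j$, the least power of $2$ that is at least $k_j/\Delta$.

Since $\rho_{j+1}\le(1+1/\Lambda)(\rho_j+2\Delta)$, we have $\rho_J\le30\Lambda\Delta$. We will show that $\|Z\|\le31\Lambda\Delta$ with the required probability.

Always $\|Z\|\le m\le N$, so we may assume $30\Lambda\Delta\le N$. The pairs $(\rho'_j,R_j)$ are then distinct members of the grid defining $\Psi$. Write $\Phi_j$ and $\Psi_j$ for the corresponding energies.

Let $\mu^0$ be the law obtained from $\mu_h$ by deleting these $J$ terms from $\Psi$. Restore them one at a time, setting $\mu^{j+1}\propto e^{-\Psi_j(Z)}\mu^j$. Every $\mu^j$ is even and log-concave, and $\mu^J=\mu_h$. We prove by induction that
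$$\mu^j\big[Z\in K(k_j,\rho_j)\big]\ge1-e^{-4\Lambda}.\tag{7}$$
For $j=J$ this gives the theorem, because $k_J+\rho_J\le31\Lambda\Delta$. For $j=0$ it holds because $\|Z\|_1\le m$. Assume (7) for some $j<J$, and write $k=k_j$. Note that $ak\ge C_2\Lambda^2$.

**A centred ball has enough mass.** Apply Lemma B.1 with $\ell=\lfloor ak/(8\Lambda)\rfloor$, which lies between $ak/(16\Lambda)$ and $m$. It gives at most $e^{ak/8}$ centres $c$, with radius at most $48\Lambda^2\alpha(m)/a\le\Delta$. The event in (7) is thus covered by the convex sets
$$W_c=\{u:\|Z(u)-c\|_U\le\rho_j+\Delta\}.$$
One of them has $\mu^j$-measure at least $\frac12e^{-ak/8}$.

A law $\mu$ with log-concave density satisfies $\mu(\frac12W+\frac12W')\ge\sqrt{\mu(W)\mu(W')}$ for convex $W,W'$ [27]. Take $W=W_c$ and $W'=-W_c$. These have the same measure, and their average is contained in $W_0$. Since $Z$ is supported on $U$, we have $\|Z\|_U=\|Z\|$, and so
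$$\mu^j\big[\|Z\|\le\rho_j+\Delta\big]\ge\tfrac12e^{-ak/8}.\tag{8}$$

**The next energy halves the correction.** On the event in (8), $\Phi_j(Z)=0$. In the unsmoothed case $\Psi_j(Z)=0$ there. In the smoothed case, $R_j\le2k/\Delta$ gives $R_j\alpha(m)\le2ak/(C_2\Lambda^2)$. So the condition of Lemma 4.3 holds, and $\Psi_j(Z)\le ak/8$ on this event. In both cases,
$$\mathbb E_{\mu^j}\,e^{-\Psi_j(Z)}\ge\tfrac12e^{-ak/4}.$$
Since $\Psi_j\ge a\Phi_j$,
$$\mu^{j+1}\big[\Phi_j(Z)\ge k/2\big]\le\frac{e^{-ak/2}}{\frac12e^{-ak/4}}\le e^{-4\Lambda}.$$
Outside this event, (6) places $Z$ in $K(k/2,\rho'_j+k/(2R_j))\subseteq K(k_{j+1},\rho_{j+1})$. This proves (7) for $j+1$. □

### B.3. Smoothing the Energy

A class $F\subseteq[-1,1]^X$ *$\tau$-shatters* $x_1,\dots,x_d$ if there are reals $c_i$ such that every $s\in\{\pm1\}^d$ has some $f_s\in F$ with $s_i(f_s(x_i)-c_i)\ge\tau$ for all $i$. We use the covering bound of Alon et al. [1]. If $X$ is finite, $0<\xi\le\frac12$, and no set of more than $d$ points is $(\xi/4)$-shattered, then $F$ is covered by at most $\exp\big(C(1+d)\ln^2(2|X|/\xi)\big)$ sup-norm balls of radius $\xi$.

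*Proof of Lemma 4.3.* Write $\Phi=\Phi_{\rho,R}$, and let $F$ be the set of all its subgradients. Then $\Phi(z)=\sup_{f\in F}(\langle f,z\rangle+b_f)$ for suitable reals $b_f$. The two Lipschitz properties give $F\subseteq[-1,1]^X$ and $|\langle f,z\rangle|\le R\|z\|$ for $f\in F$.

**Covering the slopes.** Let $I=\lceil\log_2(1/a)\rceil$. For $1\le i\le I$, let $n_i$ be the least number of sup-norm balls of radius $2^{-i}$ that cover $F$.

If $F$ $\tau$-shatters $x_1,\dots,x_d$, then for every $s$,
$$2\tau d\le\Big\langle f_s-f_{-s},\sum_ls_le_{x_l}\Big\rangle\le2R\,\Big\|\sum_ls_le_{x_l}\Big\|.$$
Hence $\tau d\le R\,\alpha(d)$. Suppose $8R\,\alpha(m)\le am$, and take $\tau=2^{-i}/4>a/8$. No set of $m$ points is $\tau$-shattered, so every $\tau$-shattered set has size at most $R\,\alpha(m)/\tau$. As $\ln(|X|/a)=O(\Lambda)$, the covering bound gives $\ln n_i\le C\Lambda^22^iR\,\alpha(m)$. Therefore
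$$\sum_{i=1}^I3^{-i}\ln n_i\le C_1\Lambda^2R\,\alpha(m).\tag{9}$$

**The smoothed function.** The covers give nested partitions $\mathcal P_0=\{F\},\mathcal P_1,\dots,\mathcal P_I$ of $F$, which do not depend on $m$. Cells of $\mathcal P_i$ have diameter at most $2^{1-i}$, and each cell of $\mathcal P_{i-1}$ has at most $n_i$ children. Define
$$G_W(z)=a\sup_{f\in W}(\langle f,z\rangle+b_f)\quad\text{for }W\in\mathcal P_I,$$
$$G_W(z)=3^{-i}\ln\sum_{W'\text{ child of }W}\exp\big(3^iG_{W'}(z)\big)\quad\text{for }W\in\mathcal P_{i-1}.$$
These functions are convex, and $a\Phi\le G_F\le a\Phi+\sum_i3^{-i}\ln n_i$.

**Flatness.** Fix $z$ and $x$. For $W\in\mathcal P_i$, we claim that there is $g_W$ in the closed interval spanned by $\{af(x):f\in W\}$ such that, for $|t|\le1$,
$$0\le G_W(z+te_x)-G_W(z)-tg_W\le2a^2|t|\Big(1+\sum_{j=i+1}^I(3/4)^j\Big).$$
For $i=I$, the function $t\mapsto G_W(z+te_x)$ is convex with all slopes in that interval, whose length is at most $2a^2$. Any subgradient at $t=0$ will do.

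For $W\in\mathcal P_{i-1}$, draw a child $W'$ with probability proportional to $\exp(3^iG_{W'}(z))$, and put $g_W=\mathbb E\,g_{W'}$. Then
$$G_W(z+te_x)-G_W(z)=3^{-i}\ln\mathbb E\exp\Big(3^i\big(G_{W'}(z+te_x)-G_{W'}(z)\big)\Big).$$
Jensen's inequality gives the lower bound. The numbers $g_{W'}$ lie in an interval of length $4a2^{-i}$, so Hoeffding's lemma gives
$$3^{-i}\ln\mathbb E\exp(3^itg_{W'})\le tg_W+2a^2t^2(3/4)^i .$$
With the induction hypothesis, this gives the upper bound.

Thus $G_F$ is $(a,8a^2)$-flat, and so is $\Psi_{\rho,R}(z)=\frac12\big(G_F(z)+G_F(-z)\big)$. This function is convex and even. Since $\Phi$ is even, (9) gives the required comparison with $a\Phi$. □
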